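# An Asymptotically Sharp Criterion for the Secrecy Gain of Formally Unimodular Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy function of a formally unimodular lattice is symmetric about $\tau=1$, and we ask when its maximum is attained there. We give a criterion that involves only the dimension $n$ and the value $B$ of the theta series at the symmetry point. For every $\gamma<\gamma_{\mathrm L}=0.2639\ldots$ and all sufficiently large $n$, the condition $B\le\gamma n$ forces the maximum to be at $\tau=1$. The constant $\gamma_{\mathrm L}$ is best possible. For Construction A lattices from binary formally self-dual codes, even or odd, an analogous criterion holds for the weight enumerator, with best possible constant $1-1/\sqrt2$. The main tool is a variance inequality, which also shows that the theta series of every lattice is log-convex in $\log\tau$. It yields a bound on the secrecy gain of every formally unimodular lattice in terms of its weak secrecy gain, tight within a factor $4$ in even dimensions $n\ge4$.

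## I. Introduction

Physical layer security goes back to Wyner's wiretap channel [1], where noise is used to hide a message from an eavesdropper. For lattice coset codes on the Gaussian wiretap channel, the eavesdropper's chance of decoding correctly is controlled by a theta series. This led to the *secrecy function*, which compares a lattice with $\mathbb Z^n$, and to its supremum, the *secrecy gain* [2].

Belfiore and Solé [3] conjectured that the secrecy gain of a unimodular lattice equals its *weak secrecy gain*, the value of the secrecy function at $\tau=1$. This was verified for the known extremal even unimodular lattices [4], for unimodular lattices of small dimension [5], and for lattices from doubly even self-dual codes of length up to $40$ [6].

Bollauf, Lin, and Ytrehus [7] extended the conjecture to *formally unimodular* lattices. Their main theorem proposes a sufficient condition, in terms of Gleason coefficients, for Construction A lattices from even formally self-dual codes. For odd codes they give numerical evidence. Later papers treat packings [8], codes over $\mathbb Z_4$ [9], and averages over self-dual codes [10]. Kominers [11], [12] and Shi, Dai, and Solé [13] proved that the secrecy function is at least $1$ for several families, which does not locate its maximum. Some hypothesis is needed in the formally unimodular case, because the counterexample $\mathbb Z\oplus\sqrt2\mathbb Z\oplus2\mathbb Z$ of Ernvall-Hytönen and Sethuraman [14] is isodual after rescaling.

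This paper determines, asymptotically, how large the weak secrecy gain must be to force the conjecture. Our main result, Theorem 3, applies to arbitrary formally unimodular lattices of large dimension, whether or not they come from codes, and its constant is optimal. Theorem 4 gives the optimal constant for Construction A lattices from formally self-dual codes. A simpler criterion with a smaller constant holds in every dimension. We also show that the condition of [7, Th. 3], as stated there, does not guarantee a global maximum.

The proofs rest on a variance inequality for the discrete Gaussian distribution. It implies that every theta series is log-convex in $\log\tau$, which Faulhuber and Steinerberger [15] proved for $\mathbb Z$. From this we determine how far the secrecy gain can exceed the weak secrecy gain, and which limiting shapes the secrecy function can have. The Belfiore–Solé conjecture for all unimodular lattices is not settled here.

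## II. Definitions and Preliminaries

### A. Notation

Vectors are boldfaced, logarithms are natural, lattices have full rank, and codes are binary and linear. The Hamming weight is $\operatorname{wt}$, and $\operatorname{wt}_I$ is the weight on a set $I$ of coordinates.

### B. On Codes and Lattices

We use theta series only on the imaginary axis, and write
$$\Theta_\Lambda(\tau)=\sum_{\mathbf x\in\Lambda}e^{-\pi\tau\|\mathbf x\|^2},\qquad \vartheta=\Theta_{\mathbb Z},\qquad \tau>0 .$$
Jacobi's formula reads
$$\Theta_{\Lambda^\star}(\tau)=\operatorname{vol}(\Lambda)\,\tau^{-n/2}\,\Theta_\Lambda(1/\tau).\tag{1}$$

**Definition 1.** A lattice $\Lambda\subset\mathbb R^n$ is *formally unimodular* if $\Theta_\Lambda=\Theta_{\Lambda^\star}$. Its secrecy function, secrecy gain, and weak secrecy gain are
$$\Xi_\Lambda(\tau)=\frac{\vartheta(\tau)^n}{\Theta_\Lambda(\tau)},\qquad \xi_\Lambda=\sup_{\tau>0}\Xi_\Lambda(\tau),\qquad \chi_\Lambda=\Xi_\Lambda(1).$$

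By (1), such a lattice has volume $1$ and satisfies $\Xi_\Lambda(\tau)=\Xi_\Lambda(1/\tau)$. Every lattice $\Gamma\oplus\Gamma^\star$ is isodual, hence formally unimodular.

For a code $\mathcal D$ of length $N$, put $W_{\mathcal D}(p)=\sum_{\mathbf c\in\mathcal D}p^{\operatorname{wt}(\mathbf c)}$. With $\bar p=(1-p)/(1+p)$, the MacWilliams identity is
$$\frac{W_{\mathcal D^\perp}(p)}{(1+p^2)^{N/2}}=\frac{2^{N/2}}{|\mathcal D|}\,\frac{W_{\mathcal D}(\bar p)}{(1+\bar p^2)^{N/2}}.\tag{2}$$
A code $\mathcal C$ of length $n$ is *formally self-dual* if $W_{\mathcal C}=W_{\mathcal C^\perp}$. Its Construction A lattice $\Lambda_{\mathrm A}(\mathcal C)=(\mathcal C+2\mathbb Z^n)/\sqrt2$ is then formally unimodular. By [7, Th. 2 and Rem. 4],
$$\Xi_{\Lambda_{\mathrm A}(\mathcal C)}(\tau)=\frac{(1+p^2)^{n/2}}{W_{\mathcal C}(p)},\qquad p=\sqrt{\frac{1-t}{1+t}},\qquad t=\frac{\vartheta_4^2(i\tau)}{\vartheta_3^2(i\tau)},\tag{3}$$
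where $\vartheta_3,\vartheta_4$ are the Jacobi theta functions. As $\tau$ increases, $p$ decreases from $1$ to $0$, and $\tau=1$ corresponds to $p_*=\sqrt2-1$.

### C. Two Classical Tools

Siegel's mean value theorem [17] implies the following. For $N\ge2$, $V>0$, and a continuous integrable $\varphi\ge0$, there is a lattice $\Gamma\subset\mathbb R^N$ of volume $V$ with
$$\sum_{\mathbf x\in\Gamma\setminus\{\mathbf 0\}}\varphi(\mathbf x)\le\frac1V\int_{\mathbb R^N}\varphi .\tag{4}$$

The Gaussian Poincaré inequality [18, Th. 3.20] states that, for $\mathbf w\sim\mathcal N(\mathbf 0,\frac12\mathsf I)$ and smooth $\varphi$ with bounded gradient,
$$\operatorname{Var}\varphi(\mathbf w)\le\tfrac12\,\mathbb E\|\nabla\varphi(\mathbf w)\|^2.\tag{5}$$
Expansion in Hermite polynomials shows that equality holds only for affine $\varphi$.

## III. Log-Convexity of the Theta Series

The next lemma is our main tool. Its proof starts from the sum-and-difference substitution behind Riemann's theta relations, which Regev and Stephens-Davidowitz [16] used to obtain other moment inequalities for lattices.

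**Lemma 1.** *Let $\Lambda\subset\mathbb R^n$ be any lattice. Draw $\mathbf x\in\Lambda$ with probability proportional to $e^{-\pi\|\mathbf x\|^2}$, and let $X=\pi\|\mathbf x\|^2$. There is a random variable $\mathbf z$, coupled with $\mathbf x$, such that $\zeta=X-\mathbb E[X\mid\mathbf z]$ satisfies*
$$\mathbb E\zeta^2>\mathbb EX,\qquad \mathbb E\zeta^4\le C\,(n^2+\mathbb EX^2),$$
*where $C$ is an absolute constant.*

*Proof:* Rescale $\Lambda$ so that the weight is $e^{-\|\mathbf x\|^2/4}$ and $X=\|\mathbf x\|^2/4$. Let
$$\psi(\mathbf z)=\sum_{\mathbf a\in\mathbf z+\Lambda}e^{-\|\mathbf a\|^2/2}.$$
Draw $\mathbf z\in\mathbb R^n/\Lambda$ with density proportional to $\psi^2$. Given $\mathbf z$, draw $\mathbf a_1,\dots,\mathbf a_4\in\mathbf z+\Lambda$ independently with probabilities $e^{-\|\mathbf a\|^2/2}/\psi(\mathbf z)$.

For $i\ne j$, put $\mathbf x_{ij}=\mathbf a_i-\mathbf a_j$ and $\mathbf w_{ij}=(\mathbf a_i+\mathbf a_j)/2$. This pair has density on $\Lambda\times\mathbb R^n$ proportional to
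$$e^{-(\|\mathbf a_i\|^2+\|\mathbf a_j\|^2)/2}=e^{-\|\mathbf x_{ij}\|^2/4}\,e^{-\|\mathbf w_{ij}\|^2}.$$
Thus $\mathbf x_{ij}$ has the law of $\mathbf x$, and $\mathbf w_{ij}\sim\mathcal N(\mathbf 0,\frac12\mathsf I)$ is independent of $\mathbf x_{ij}$. We take $\mathbf x=\mathbf x_{12}$ and $\mathbf w=\mathbf w_{12}$, so that $\mathbf z=\mathbf w+\mathbf x/2$ modulo $\Lambda$.

The conditional mean and covariance of $\mathbf a_i$ are
$$\mathbf m(\mathbf z)=-\nabla\log\psi(\mathbf z),\qquad \mathsf A(\mathbf z)=\mathsf I-\nabla\mathbf m(\mathbf z).$$
Both are smooth and $\Lambda$-periodic, and $\mathbf m$ is odd. Put
$$\mathbf e_i=\mathbf a_i-\mathbf m(\mathbf z),\qquad S_1=\mathbb E\operatorname{tr}\mathsf A,\qquad S_2=\mathbb E\operatorname{tr}(\mathsf A^2).$$
Since $\mathbb E[\mathbf x\mathbf x^{\mathsf T}\mid\mathbf z]=2\mathsf A$, we have $\mathbb E\|\mathbf x\|^2=2S_1$.

Consider
$$\mathbf f=\frac{\mathbf e_1+\mathbf e_2}2=\mathbf w-\mathbf m\Bigl(\mathbf w+\frac{\mathbf x}2\Bigr).$$
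For fixed $\mathbf x\in\Lambda$, this is an odd function of $\mathbf w$, because
$$\mathbf m(-\mathbf w+\mathbf x/2)=-\mathbf m(\mathbf w-\mathbf x/2)=-\mathbf m(\mathbf w+\mathbf x/2).$$
Hence $\mathbb E[\mathbf f\mid\mathbf x]=\mathbf 0$. The Jacobian of $\mathbf f$ in $\mathbf w$ is $\mathsf A$. Applying (5) to each coordinate, given $\mathbf x$, yields $\mathbb E\|\mathbf f\|^2\le S_2/2$. Conditioning on $\mathbf z$ instead gives $\mathbb E\|\mathbf f\|^2=S_1/2$.

Equality in (5) would make $\mathbf m$ affine, hence zero, and $\psi$ constant. This is impossible, since all Fourier coefficients of $\psi$ are positive. Therefore
$$S_2>S_1.\tag{6}$$

Gaussian integration by parts in $\mathbf w$ gives
$$\mathbb E\bigl[\langle\mathbf f,\mathbf x\rangle\langle\mathbf w,\mathbf x\rangle\bigr]=\tfrac12\,\mathbb E[\mathbf x^{\mathsf T}\mathsf A\mathbf x]=S_2 .$$
Also $\mathbb E\langle\mathbf w,\mathbf x\rangle^2=S_1$. By the Cauchy–Schwarz inequality,
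$$\mathbb E\langle\mathbf f,\mathbf x\rangle^2\ge S_2^2/S_1.\tag{7}$$

Let $Q_i=\|\mathbf e_i\|^2-\operatorname{tr}\mathsf A$. Then $4\zeta=Q_1+Q_2-2\langle\mathbf e_1,\mathbf e_2\rangle$. Given $\mathbf z$, these three terms are centered and uncorrelated. Moreover, $Q_1-Q_2=2\langle\mathbf f,\mathbf x\rangle$ and $\mathbb E\langle\mathbf e_1,\mathbf e_2\rangle^2=S_2$. From (6) and (7),
$$16\,\mathbb E\zeta^2=\mathbb E(Q_1-Q_2)^2+4S_2\ge\frac{4S_2^2}{S_1}+4S_2>8S_1=16\,\mathbb EX .$$

For the fourth moment, let $X_{ij}=\|\mathbf x_{ij}\|^2/4$. Conditional Jensen and exchangeability give
$$\|\zeta\|_{L^4}\le\|X_{12}-X_{34}\|_{L^4}\le2\|X_{12}-X_{13}\|_{L^4}.$$
By the parallelogram law,
$$X_{12}-X_{13}=\langle\mathbf w_{23},\mathbf x_{23}\rangle-\bigl(\|\mathbf w_{12}\|^2-\tfrac n2\bigr)+\bigl(\|\mathbf w_{13}\|^2-\tfrac n2\bigr).$$
The first term has fourth moment $12\,\mathbb EX^2$. Each of the others is a sum of $n$ independent centered variables with a fixed law, and has fourth moment $O(n^2)$. ∎

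**Theorem 1.** *For every lattice $\Lambda$, the function $s\mapsto\log\Theta_\Lambda(e^s)$ is strictly convex on $\mathbb R$.*

*Proof:* Its second derivative is $\operatorname{Var}X-\mathbb EX$, where $X$ is the variable of Lemma 1 for the lattice $e^{s/2}\Lambda$. We have $\operatorname{Var}X\ge\mathbb E\zeta^2>\mathbb EX$. ∎

We also need a counterpart of Lemma 1 for codes.

**Lemma 2.** *Fix $p_*<q<1$, and let $\mathcal C$ be any code of length $n$. Draw $\mathbf c\in\mathcal C$ with probability proportional to $p_*^{\operatorname{wt}(\mathbf c)}$, and let $X=\operatorname{wt}(\mathbf c)$. There is a random set $J$ such that $\zeta=X-\mathbb E[X\mid J]$ satisfies*
$$\mathbb E\zeta^2\ge\frac{\mathbb EX}{1+q},\qquad\mathbb E\zeta^4\le C_q\,n^2,$$
*where $C_q$ depends only on $q$.*

*Proof:* See Appendix A. ∎

## IV. Weak and Strong Secrecy Gain of Formally Unimodular Lattices

For a lattice $\Lambda\subset\mathbb R^n$ of volume $1$, define
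$$g_\Lambda(s)=\frac s4+\frac1n\log\Theta_\Lambda(e^s).$$
By (1), $g_{\Lambda^\star}(s)=g_\Lambda(-s)$. If $\Lambda$ is formally unimodular, then $\frac1n\log\Xi_\Lambda(e^s)=g_{\mathbb Z}(s)-g_\Lambda(s)$. The next theorem shows that, asymptotically, convexity is the only further constraint on the secrecy function.

**Theorem 2.**

1. *If $\Lambda\subset\mathbb R^n$ is formally unimodular, then $\tau^{n/4}\Theta_\Lambda(\tau)$ has its unique minimum at $\tau=1$. Moreover, with $B=\Theta_\Lambda(1)=\vartheta(1)^n/\chi_\Lambda$,*
$$\xi_\Lambda\le\vartheta\bigl(B^{4/n}\bigr)^n.\tag{8}$$
2. *For every even $n\ge4$ and every $B_0\ge1$, there is an isodual lattice $\Lambda\subset\mathbb R^n$ with $B_0\le B\le4B_0$ and $\xi_\Lambda\ge\frac14\vartheta(B^{4/n})^n$.*
3. *The uniform limits of functions $g_\Lambda$, with $\Lambda$ formally unimodular of any dimension, are exactly the even convex functions $g$ with $g(s)-s/4\to0$ as $s\to+\infty$.*

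*Proof:* 1) By Theorem 1, $g_\Lambda$ and $g_{\mathbb Z}$ are even and strictly convex, so they increase strictly on $[0,\infty)$. This gives the first claim. Let $s_0=4g_\Lambda(0)$, so that $e^{s_0}=B^{4/n}$. For $0\le s\le s_0$,
$$g_{\mathbb Z}(s)-g_\Lambda(s)\le g_{\mathbb Z}(s_0)-s_0/4=\log\vartheta(e^{s_0}).$$
For $s\ge s_0$, we have $\Xi_\Lambda(e^s)\le\vartheta(e^s)^n\le\vartheta(e^{s_0})^n$. This proves (8).

2) Let $N=n/2$. By (4), there is $\Gamma\subset\mathbb R^N$ of volume $1$ with $\Theta_\Gamma(1)=\Theta_{\Gamma^\star}(1)\le2$. Theta series decrease in $\tau$, so both $g_\Gamma$ and $g_{\Gamma^\star}$ lie between $|s|/4$ and $|s|/4+(\log2)/N$.

For $r\ge0$, the lattice $\Lambda_r=e^{r/2}\Gamma\oplus e^{-r/2}\Gamma^\star$ is isodual, and $g_{\Lambda_r}(s)=\frac12\bigl(g_\Gamma(s+r)+g_{\Gamma^\star}(s-r)\bigr)$. Hence
$$0\le g_{\Lambda_r}(s)-\tfrac14\max(|s|,r)\le\frac{\log4}n .\tag{9}$$
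Choose $r$ with $e^{nr/4}=B_0$. At $s=0$, (9) gives $B_0\le B\le4B_0$. At $s=r$, it gives $\Xi_{\Lambda_r}(e^r)\ge\frac14\vartheta(e^r)^n\ge\frac14\vartheta(B^{4/n})^n$.

3) Each $g_\Lambda$ has the stated properties, and they pass to uniform limits. Conversely, let $g$ have them. On $[0,\infty)$, four times its right derivative is the distribution function of a probability measure $\nu$ with finite mean, and
$$g(s)=\tfrac14\int\max(|s|,r)\,d\nu(r).$$
The integrand is $1$-Lipschitz in $r$. So $g$ is a uniform limit of finite averages of functions $\frac14\max(|s|,r_j)$. A direct sum of lattices of equal dimension averages their functions $g_\Lambda$, and (9) completes the proof. ∎

## V. Secrecy Gain of Formally Unimodular Lattices

We now study when $\xi_\Lambda=\chi_\Lambda$. Two settings are treated together: a formally unimodular lattice $\Lambda\subset\mathbb R^n$, and the lattice $\Lambda=\Lambda_{\mathrm A}(\mathcal C)$ of a formally self-dual code of length $n$. Let $X$ be the variable of Lemma 1 or Lemma 2, respectively, and define the following.

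| | Lattice setting | Code setting |
|---|---|---|
| parameter $\lambda$ | $\tau=1+\lambda$ | $p=p_*e^{-\lambda}$ |
| $B=1/\Pr[X=0]$ | $\Theta_\Lambda(1)$ | $W_{\mathcal C}(p_*)$ |
| $\ell(\lambda)$ | $\log\frac{\vartheta(1+\lambda)}{\vartheta(1)}$ | $\frac12\log\frac{1+p^2}{1+p_*^2}$ |
| $\sigma(\lambda)$ | $-\lambda/(1+\lambda)$ | $\log(p_*/\bar p)$ |
| $\mu=-\ell'(0)$ | $1/4$ | $(2-\sqrt2)/4$ |
| $v=\ell''(0)$ | $\kappa+1/4$ | $1/4$ |

Here
$$\kappa=g_{\mathbb Z}''(0)=\frac{\pi^2}{\vartheta(1)}\sum_{k\in\mathbb Z}k^4e^{-\pi k^2}-\frac5{16}=0.47365\ldots$$
In both settings $\ell$ is strictly decreasing, $\sigma(\lambda)=-\lambda+O(\lambda^2)$, and $\tau>1$ corresponds to $\lambda>0$. By (1)–(3),
$$H(\lambda):=\frac{\Xi_\Lambda(1)}{\Xi_\Lambda(\tau)}=e^{-n\ell(\lambda)}\,\mathbb Ee^{-\lambda X},\qquad H(\lambda)=H(\sigma(\lambda)).\tag{10}$$
In particular $H'(0)=0$, so $\mathbb EX=\mu n$.

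We begin with an elementary criterion. It uses the two-point bound that underlies Bennett's inequality [19].

**Proposition 1.** *In either setting and for every $n$, if $B\le1+\mu^2n/v$, then $\xi_\Lambda=\chi_\Lambda$. The constant $\mu^2/v$ equals $0.0863\ldots$ for lattices and $(3-2\sqrt2)/2=0.0857\ldots$ for codes.*

*Proof:* Fix $\lambda>0$ and let $G(\alpha)=1-\alpha+\alpha e^{-\lambda\mu n/\alpha}$, which decreases in $\alpha>0$. Jensen's inequality on the event $\{X>0\}$ gives $\mathbb Ee^{-\lambda X}\ge G(1-1/B)$.

Let $X_0$ be the variable $X$ for $\mathbb Z^n$, or for the code $\{00,11\}^{n/2}$. It has Laplace transform $e^{n\ell}$, mean $\mu n$, and variance $vn$. Put $\alpha_0=\mu^2n/(\mu^2n+v)$ and $x_0=\mu n/\alpha_0$. The law with mass $\alpha_0$ at $x_0$ and mass $1-\alpha_0$ at $0$ has the same first two moments as $X_0$.

The quadratic that matches $e^{-\lambda x}$ at $0$, and to first order at $x_0$, dominates it on $[0,\infty)$, because the third derivative of $e^{-\lambda x}$ is negative. Hence $e^{n\ell(\lambda)}\le G(\alpha_0)$. The hypothesis says that $1-1/B\le\alpha_0$, so $H(\lambda)\ge1$. ∎

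This proof uses only the atom of $X$ at $0$. The optimal constant comes from two further sources of variance. Duality forces a mirror image of that atom near $2\mu n$, and Lemmas 1 and 2 force fluctuations near the mean. The next lemma shows that the three contributions add up.

**Lemma 3.** *In either setting, fix $0<b<v$, $C>0$, and $0<\gamma<2\mu^2/(v-b)$. The following holds for all sufficiently large $n$. Suppose that $B\le\gamma n$ and that, for some $\sigma$-field $\mathcal F$, the variable $\zeta=X-\mathbb E[X\mid\mathcal F]$ satisfies*
$$\mathbb E\zeta^2\ge bn,\qquad\mathbb E\zeta^4\le C(n^2+\mathbb EX^2).$$
*Then $H(\lambda)>1$ for every $\lambda>0$.*

*Proof:* Suppose not. Then there are examples with $n\to\infty$ and points $\lambda_n>0$ with $H(\lambda_n)\le1$. Put $U=1-X/(\mu n)$, so that $U\le1$ and $\mathbb EU=0$. Define
$$K_n(y)=\mathbb Ee^{yU},\qquad\rho_n(du)=n\,u^2\Pr[U\in du],\qquad\omega(x)=\frac{e^x-1-x}{x^2}.$$
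We have $\omega(x)=\int_0^1(1-r)e^{rx}dr$. So $\omega$ is positive and increasing, and $\omega(x)+\omega(-x)\ge1$. Also $\omega(x)\sim1/|x|$ as $x\to-\infty$. By definition,
$$n\bigl(K_n(y)-1\bigr)=y^2\int\omega(yu)\,d\rho_n(u),\qquad\rho_n(\{1\})\ge1/\gamma.\tag{11}$$
For $y=o(n)$, (10) gives
$$K_n(y)=H\Bigl(\frac y{\mu n}\Bigr)\exp\Bigl(\frac{vy^2}{2\mu^2n}+O\Bigl(\frac{|y|^3}{n^2}\Bigr)\Bigr).\tag{12}$$

*Step 1: Locating $\lambda_n$.* We have $1/(\gamma n)\le\mathbb Ee^{-\lambda_nX}\le e^{n\ell(\lambda_n)}$. Since $\ell$ is strictly decreasing with $\ell'(0)<0$, it follows that $y_n:=\mu n\lambda_n=O(\log n)$. Then (11) and (12) give
$$\int\omega(y_nu)\,d\rho_n(u)\le\frac v{2\mu^2}+o(1).\tag{13}$$
The left side is at least $\omega(y_n)/\gamma$. So the $y_n$ are bounded, and we may assume $y_n\to y_\infty$.

*Step 2: A symmetric limit.* As $y_n$ is bounded, $\omega(y_nu)$ is at least a constant multiple of $1/(1+|u|)$. Thus (13) gives $\int(1+|u|)^{-1}d\rho_n=O(1)$.

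For $u\le1$ and $y$ in a compact subset of $(0,\infty)$, we have $\omega(yu)=O(1/(1+|u|))$. Hence $K_n(y)=1+O(1/n)$ uniformly on such sets. For fixed $y>0$, the symmetry in (10), together with (12), gives
$$K_n(-y)=K_n\bigl(y+O(1/n)\bigr)\bigl(1+O(n^{-2})\bigr).\tag{14}$$
So $K_n(-y)=1+O(1/n)$ as well. By (11), $\int\omega(yu)\,d\rho_n=O(1)$ for every real $y\neq0$. Consequently $\int e^{y|u|}d\rho_n=O(1)$ for every $y>0$.

Along a subsequence, $\rho_n$ therefore converges weakly to a finite measure $\rho$ with all exponential moments, and the integrals in (11) converge locally uniformly in $y$. By (14), the function $y^2\int\omega(yu)\,d\rho$ is even. So is its second derivative, $\int e^{yu}d\rho$. Uniqueness of Laplace transforms shows that $\rho$ is symmetric about $0$. Since $\{1\}$ is closed, (11) gives
$$\rho(\{-1\})=\rho(\{1\})\ge1/\gamma.\tag{15}$$

*Step 3: An atom at $0$.* Write $U=U_0+U_1$ with $U_0=\mathbb E[U\mid\mathcal F]$ and $U_1=-\zeta/(\mu n)$. Step 2 gives $\mathbb EU^2=O(1/n)$. Hence $\mathbb EX^2=O(n^2)$ and $\mathbb EU_1^4=O(n^{-2})$.

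Fix $\eta>0$. The event $\mathcal E=\{|U_0|\le\eta\}$ belongs to $\mathcal F$, and its complement has probability $O(1/n)$. By conditional orthogonality and Cauchy–Schwarz,
$$\mathbb E[U^2;\mathcal E]\ge\mathbb E[U_1^2;\mathcal E]\ge\frac b{\mu^2n}-O(n^{-3/2}).$$
On $\mathcal E\cap\{|U|>2\eta\}$ we have $|U_1|>\eta$ and $|U|\le2|U_1|$, so $U^2\le4U_1^4/\eta^2$. This event therefore contributes only $O(n^{-2})$ to the left side. It follows that $\rho_n([-2\eta,2\eta])\ge b/\mu^2-o(1)$. Letting $n\to\infty$ and then $\eta\to0$, we get
$$\rho(\{0\})\ge b/\mu^2.\tag{16}$$

Finally, (13), the symmetry of $\rho$, (15), and (16) give
$$\frac v{2\mu^2}\ge\int\omega(y_\infty u)\,d\rho\ge\frac{\rho(\mathbb R)}2\ge\frac1\gamma+\frac b{2\mu^2}.$$
This contradicts the choice of $\gamma$. ∎

We can now state the main result.

**Theorem 3.** *Let $\gamma_{\mathrm L}=1/(8\kappa)=0.2639\ldots$*

1. *For every $0<\gamma<\gamma_{\mathrm L}$ there is $n_0$ with the following property. If $\Lambda$ is a formally unimodular lattice of dimension $n\ge n_0$ and $\Theta_\Lambda(1)\le\gamma n$, then $\Xi_\Lambda(\tau)<\Xi_\Lambda(1)$ for all $\tau\ne1$.*
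2. *For every $\gamma>\gamma_{\mathrm L}$ and every sufficiently large even $n$, there is an isodual lattice $\Lambda\subset\mathbb R^n$ with $\Theta_\Lambda(1)\le\gamma n$ whose secrecy function has a strict local minimum at $\tau=1$.*

*Proof:* Since $\mathbb EX=n/4$, Lemma 1 allows us to take $b=1/4$ in Lemma 3. Then $2\mu^2/(v-b)=1/(8\kappa)$. This proves part 1 for $\tau>1$, and symmetry gives $\tau<1$. Part 2 is proved in Appendix B. ∎

The hypothesis can also be placed on the strong secrecy gain.

**Corollary 1.** *Fix $\beta>8\kappa=3.789\ldots$ For all sufficiently large $n$, every formally unimodular $\Lambda\subset\mathbb R^n$ with $\xi_\Lambda\ge\beta\,\vartheta(1)^n/n$ satisfies $\xi_\Lambda=\chi_\Lambda$.*

*Proof:* Let $s_0=\frac4n\log\Theta_\Lambda(1)$. By (8),
$$\log\vartheta(e^{s_0})\ge\log\vartheta(1)-\tfrac1n\log(n/\beta).$$
The function $\log\vartheta(e^s)$ is strictly decreasing, with slope $-1/4$ at $0$. So $s_0\le\frac4n\log(n/\beta)+O(n^{-2}\log^2n)$, that is, $\Theta_\Lambda(1)\le(1+o(1))n/\beta$. Theorem 3 applies. ∎

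Every $\Lambda$ has $\chi_\Lambda<\vartheta(1)^n$, while the lattice $\Lambda_0$ in (9) has $\chi_{\Lambda_0}\ge\vartheta(1)^n/4$. Thus, in large even dimensions, the corollary covers the best formally unimodular lattices, and all those within a sufficiently small constant times $n$ of the best.

Construction A lattices contain $\sqrt2\,\mathbb Z^n$, so their values $\Theta_\Lambda(1)$ grow exponentially. For them the appropriate quantity is $W_{\mathcal C}(p_*)$.

**Theorem 4.** *Let $\gamma_{\mathrm A}=1-1/\sqrt2=0.2928\ldots$*

1. *For every $0<\gamma<\gamma_{\mathrm A}$ there is $n_0$ with the following property. If $\mathcal C$ is a formally self-dual code, even or odd, of length $n\ge n_0$ and $W_{\mathcal C}(\sqrt2-1)\le\gamma n$, then the secrecy function of $\Lambda_{\mathrm A}(\mathcal C)$ has its unique global maximum at $\tau=1$.*
2. *For every $\gamma>\gamma_{\mathrm A}$ there are even isodual codes of arbitrarily large length $n$, with $W_{\mathcal C}(\sqrt2-1)\le\gamma n$, for which $\tau=1$ is a strict local minimum.*

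*Proof:* By Lemma 2, we may take $b=\mu/(1+q)$ in Lemma 3 for any fixed $q\in(p_*,1)$. As $q\downarrow p_*$, we have $v-b\to\frac14-\mu/\sqrt2=\mu$. So $2\mu^2/(v-b)\to2\mu=\gamma_{\mathrm A}$, which proves part 1. Part 2 is proved in Appendix B. ∎

**Example 1.** For an even formally self-dual code, $1/\Xi=\Phi(h)$ is a polynomial in $h=t^4-t^2+1\in[\frac34,1)$, with $t$ as in (3). The point $\tau=1$ corresponds to $h=\frac34$. The condition stated in [7, Th. 3] is $\Phi'(\frac34)>0$. It gives a local maximum of $\Xi$, but not always a global one.

The $[8,4,4]$ Hamming code has $\Phi=h$. The direct sum of the length-$4$ repetition code and its dual has $\Phi=(3-h)/2$. Two copies of the first code and five of the second form an even isodual $[56,28]$ code with
$$\frac{\Phi'(3/4)}{\Phi(3/4)}=\frac83-\frac{20}9>0,\qquad\Xi(1)=\frac{524288}{531441}<1=\lim_{\tau\to\infty}\Xi(\tau).$$
Requiring $\Phi'>0$ on the whole interval does suffice. A condition of that kind appears in [9, Th. 34].

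## VI. Numerical Results

Proposition 1 already applies at short lengths. By (3), $W_{\mathcal C}(p_*)=(4-2\sqrt2)^{n/2}/\Xi(1)$. Table I evaluates this for several odd codes from [7, Table I], whose maxima were located there by numerical analysis of the derivative. Each satisfies the criterion, so a single evaluation of its weight enumerator certifies the secrecy gain.

**Table I.** Proposition 1 for some odd formally self-dual codes.

| $n$ | 6 | 10 | 16 | 22 | 40 | 70 |
|---|---|---|---|---|---|---|
| $\Xi(1)$ | 1.172 | 1.478 | 2.141 | 3.335 | 12.364 | 128.368 |
| $W_{\mathcal C}(p_*)$ | 1.37 | 1.49 | 1.66 | 1.71 | 1.92 | 1.99 |
| $1+(3-2\sqrt2)n/2$ | 1.51 | 1.86 | 2.37 | 2.89 | 4.43 | 7.01 |

## VII. Conclusion and Future Work

We found the asymptotically sharp threshold on the weak secrecy gain above which a formally unimodular lattice must attain its secrecy gain at the symmetry point. We did the same for Construction A lattices from formally self-dual codes. Below the threshold, (8) bounds the secrecy gain.

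The criteria are sufficient but not necessary, as $\mathbb Z^n$ shows. Our proof gives no explicit value of $n_0$, and an effective version would be useful. The lattices that show sharpness are isodual, so the threshold need not be optimal among unimodular lattices. For these, the Belfiore–Solé conjecture predicts that no hypothesis is needed.

## Appendix A: Proof of Lemma 2

We first prove two standard Griffiths inequalities, the second by Ginibre's duplication argument [20]. For any code $\mathcal D$, coordinate $j$, set $I$, and $0<r<1$,
$$\sum_{\mathbf c\in\mathcal D}(-1)^{c_j}r^{\operatorname{wt}_I(\mathbf c)}\ge0.\tag{17}$$
Indeed, $r^{c_i}=\frac{1+r}2+\frac{1-r}2(-1)^{c_i}$. So the summand is a nonnegative combination of characters, and each character sums to $0$ or $|\mathcal D|$.

Give $\mathcal D$ the law proportional to $q^{\operatorname{wt}(\mathbf c)}$. Taking $r=q$ and $I$ the complement of $\{j\}$ in (17) shows that $\Pr[c_j=1]\le q/(1+q)$.

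For $i\ne j$, let $Z_{ab}$ be the sum of $q^{\operatorname{wt}(\mathbf c)}$ over the words with $(c_i,c_j)=(a,b)$. Group pairs of words by their sum $\mathbf d$, and let $I(\mathbf d)$ be the zero set of $\mathbf d$. By (17),
$$Z_{00}Z_{11}-Z_{01}Z_{10}=\sum_{\substack{\mathbf d\in\mathcal D\\ d_i=d_j=1}}q^{\operatorname{wt}(\mathbf d)}\sum_{\substack{\mathbf c\in\mathcal D\\ c_i=0}}(-1)^{c_j}q^{2\operatorname{wt}_{I(\mathbf d)}(\mathbf c)}\ge0 .$$
Thus $\operatorname{Cov}(c_i,c_j)\ge0$, and
$$\operatorname{Var}\operatorname{wt}(\mathbf c)\ge\sum_j\operatorname{Var}c_j\ge\frac{\mathbb E\operatorname{wt}(\mathbf c)}{1+q}.\tag{18}$$

Now draw $\mathbf c\in\mathcal C$ as in the lemma. We use a coupling of Edwards–Sokal type [21]. Put each zero coordinate of $\mathbf c$ into $J$ independently with probability $\delta=1-p_*/q$. The pair $(\mathbf c,J)$ has probability proportional to
$$p_*^{X}\,\delta^{|J|}(1-\delta)^{n-X-|J|}$$
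when $\mathbf c$ vanishes on $J$, and zero otherwise. Given $J$, the word $\mathbf c$ therefore has the law proportional to $q^{\operatorname{wt}(\mathbf c)}$ on the subcode vanishing on $J$. Averaging (18) over $J$ gives the first claim.

Given $\mathbf c$, the size $|J|$ is binomial with parameters $n-X$ and $\delta$. So $Y=n-|J|/\delta$ satisfies $\mathbb E(X-Y)^4=O(n^2)$, with a constant depending only on $q$. Since $Y$ is a function of $J$, we have $\|\zeta\|_{L^4}\le2\|X-Y\|_{L^4}$. ∎

## Appendix B: Optimality of the Constants

*Proof of Theorem 3, part 2:* Fix $\gamma'\in(\gamma_{\mathrm L},\gamma)$ and let $N=n/2$. By (4), there is a lattice $\Gamma\subset\mathbb R^N$ of volume $\gamma'n$ with
$$S:=\sum_{\mathbf x\in\Gamma\setminus\{\mathbf 0\}}\bigl(\pi^2\|\mathbf x\|^4+N^{3/2}\bigr)e^{-\pi\|\mathbf x\|^2}\le\frac{\frac N2(\frac N2+1)+N^{3/2}}{\gamma'n}=(1+o(1))\frac n{16\gamma'}.$$
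In particular $\Theta_\Gamma(1)=1+o(1)$. Let $\Lambda=\Gamma\oplus\Gamma^\star$. By (1),
$$\Theta_\Lambda(e^s)=\gamma'n\,e^{-Ns/2}\,\Theta_\Gamma(e^s)\,\Theta_\Gamma(e^{-s}).$$
So $\Theta_\Lambda(1)=(\gamma'+o(1))n\le\gamma n$ for large $n$.

The second derivative of $\log\Theta_\Gamma(e^s)$ at $0$ is $\operatorname{Var}X-\mathbb EX\le\mathbb EX^2\le S$, where $X$ refers to $\Gamma$. Therefore
$$\frac{d^2}{ds^2}\log\Xi_\Lambda(e^s)\Big|_{s=0}\ge\kappa n-2S\ge\Bigl(\kappa-\frac1{8\gamma'}-o(1)\Bigr)n>0 .$$
The first derivative vanishes by symmetry, so $\tau=1$ is a strict local minimum. ∎

*Proof of Theorem 4, part 2:* We use the notation of the code setting. Fix $\gamma'\in(2\mu,\gamma)$. For a large integer $j$, let $N$ be an even integer nearest to $2^j/(2\gamma')$, and put $n=2N$ and $k=N/2-j$.

Choose $\mathcal D$ uniformly among the even $[N,k]$ codes containing the all-one word $\mathbf 1$. Each even word other than $\mathbf 0$ and $\mathbf 1$ lies in $\mathcal D$ with probability $(2^{k-1}-1)/(2^{N-2}-1)\le2^{k+1-N}$. Let
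$$S=\sum_{\mathbf c\in\mathcal D\setminus\{\mathbf 0\}}\bigl(\operatorname{wt}(\mathbf c)^2+N^{3/2}\bigr)p_*^{\operatorname{wt}(\mathbf c)}.$$
The word $\mathbf 1$ contributes $o(1)$, so
$$\mathbb ES\le2^{k-N}\sum_{w=0}^N\binom Nw\bigl(1+(-1)^w\bigr)\bigl(w^2+N^{3/2}\bigr)p_*^w+o(1).$$
The alternating part of the sum is $O(N^2(1-p_*)^N)$. Since $1+p_*=\sqrt2$ and $p_*/(1+p_*)=2\mu$, the right side equals $(1+o(1))2^{-j}(2\mu N)^2$. We can therefore fix $\mathcal D$ with
$$S\le\bigl(2\mu^2/\gamma'+o(1)\bigr)N,$$
and then $W_{\mathcal D}(p_*)=1+o(1)$.

The code $\mathcal C=\mathcal D\oplus\mathcal D^\perp$ is even and isodual. By (2), $W_{\mathcal C}(p_*)=2^jW_{\mathcal D}(p_*)^2=(\gamma'+o(1))n$. Also by (2),
$$\log H(\lambda)=F(\lambda)+F(\sigma(\lambda)),\qquad F(\lambda)=\log\frac{W_{\mathcal D}(p_*e^{-\lambda})}{W_{\mathcal D}(p_*)}-N\ell(\lambda).$$
We have $F'(0)\le\mu N$, $F''(0)\le S-N/4$, $\sigma'(0)=-1$, and $\sigma''(0)=\sqrt2$. Since $\frac12-\sqrt2\mu=2\mu$,
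$$(\log H)''(0)=2F''(0)+\sqrt2F'(0)\le2S-2\mu N\le2\mu\Bigl(\frac{2\mu}{\gamma'}-1+o(1)\Bigr)N<0 .$$
Thus $H$ has a strict local maximum at $0$, and $\Xi$ has a strict local minimum at $\tau=1$. ∎
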